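\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\step}[1]{\medskip\noindent\underline{#1}}

\title{Thin simplex tests for saddle alternatives to concavity\\ in nonparametric multiple regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
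\maketitle

\begin{abstract}
Simplex statistics test the concavity of a regression function on $\R^d$ with no smoothness assumption under the null. This paper determines how flat a saddle they can detect. We perturb a concave function whose Hessian has constant rank $k<d$, and find the detection threshold for all tests that are valid conditionally on a random design. It is $n^{-1/2}$ for $k\le 4$ and $n^{-4(d+k-1)/\{k(2d+k+2)\}}$ for $k\ge5$. For quadratic alternatives, the resulting minimax rate is $n^{-1/2}\vee n^{-8/(3d+1)}$. Existing local simplex tests miss such saddles even at a small fixed amplitude, whereas a sign test on long, thin simplices is valid in finite samples and attains the threshold without knowing the rank. When $k\ge5$ and the design density is unknown, no test of any kind attains the parametric rate. The main technical ingredient is a sharp count of the sample points that fall below the concave envelope of a nearly concave data set.
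\end{abstract}

\section{Introduction}

This paper studies the power of simplex statistics against regression functions that fail to be concave in only some directions. Such alternatives arise naturally. For instance, a concave production function with constant returns to scale is affine along every ray, and an arbitrarily small increase in its returns to scale makes it convex along rays while it remains curved downwards across them.

We observe independent pairs $(V_i,Y_i)$, $i\in[n]:=\{1,\dots,n\}$, with
\begin{equation}\label{model}
Y_i=f(V_i)+\varepsilon_i ,
\end{equation}
where $V_i$ takes values in a compact convex set $\cV\subset\R^d$, $d\ge2$, with nonempty interior. The hypothesis of interest is
\[
H_0:\ f\text{ is concave on }\cV .
\]
Let $r:=d+2$. Call an $r$-tuple $\iota$ of distinct indices \emph{simplicial} if its covariates can be labelled $v_0,\dots,v_{d+1}$ so that $v_1,\dots,v_{d+1}$ are affinely independent and $v_0=\sum_{j\ge1}\lambda_jv_j$, with positive weights $\lambda_j$ that sum to one. For such a tuple and a function $g$, put
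\[
w_\iota(g):=\sum_{j=1}^{d+1}\lambda_jg(v_j)-g(v_0),
\]
and define $w_\iota(Y)$ and $w_\iota(\varepsilon)$ in the same way from the responses and the errors. Under $H_0$ we have $w_\iota(Y)\le w_\iota(\varepsilon)$, whatever the design and however rough $f$ may be. This inequality underlies the simplex statistics of Abrevaya and Jiang \cite{AJ} and the stratified incomplete local simplex (SILS) tests of Song, Chen and Kato \cite{SCK}.

\subsection{Saddle alternatives}

The SILS tests average $w_\iota(Y)$, or its sign, over tuples in a cubic window, and maximize over windows. They are shown in \cite{SCK} to detect a positive definite Hessian or a convex crease, the latter at nearly the parametric rate. In both cases $f$ is locally convex, so that no simplex in the window gives evidence in the wrong direction.

For a saddle, the evidence can cancel. Take the uniform design and kernel, and let $f$ be any multiple of the product of the first two coordinates. Reflecting the first coordinate about the centre of the window changes the sign of $w_\iota(f)$. With symmetric errors, every local simplex statistic therefore has mean zero.

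This raises the question that we address: \emph{if the simplices may be chosen and weighted in any way, how flat a saddle can be detected?} We consider
\begin{equation}\label{alt}
f_\theta:=f_0+\theta\psi,\qquad 0<\theta\le1,
\end{equation}
where $f_0$ is concave with a Hessian of constant rank $k\in[d-1]$, and $\psi$ is strictly convex along some flat direction of $f_0$. The $L_2$ distance from $f_\theta$ to the concave functions has order $\theta$ (Lemma \ref{lem:K}). Since \eqref{alt} is a smooth one-parameter family, one might expect the answer $\theta\asymp n^{-1/2}$. This is correct only when $k\le4$.

\subsection{Our contributions}

\noindent\underline{\bf Statistical contributions.}
We show that the detection threshold for \eqref{alt} is
\begin{equation}\label{rate}
\rho_{n,k}:=
\begin{cases}
n^{-1/2}, & k\le4,\\[2pt]
n^{-\frac{4(d+k-1)}{k(2d+k+2)}}, & k\ge5,
\end{cases}
\end{equation}
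with no logarithmic gap. The lower bound covers every test that is valid conditionally on the design (Corollary \ref{cor:rate}). The upper bound is attained by one test that does not know $f_0$, $\psi$, $k$, the noise level or the design density, and that is also consistent against every continuous non-concave function (Theorem \ref{thm:adapt}). The SILS tests, by contrast, have no power against \eqref{alt} for small fixed $\theta$ (Proposition \ref{prop:blind}).

Over quadratic alternatives, the minimax $L_2$ rate of conditionally valid tests is $n^{-1/2}\vee n^{-8/(3d+1)}$ (Corollary \ref{cor:quad}). Hence simplex tests cannot attain the usual rate $n^{-s/(2s+d)}$ against $s$-smooth alternatives when $d\ge6$ and $s$ is large. This bears on the relation between simplex tests and $L_2$ separation, which was left open in \cite[Section 3.2.1]{SCK}.

The critical rank is not caused by conditioning. If the design density is only known to be bounded above and below, as in \cite{SCK}, then for $k\ge5$ no test attains the rate $n^{-1/2}$ (Theorem \ref{thm:uncond}).

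\medskip
\noindent\underline{\bf Technical contributions.}
The rate comes from a result in geometric probability (Theorem \ref{thm:count}). For $k\ge3$, the number of noiseless observations that must be altered to make the data concave has order
\begin{equation}\label{N}
N_n(\theta):=n\,\big(1\wedge n^{2/k}\theta\big)^{\gamma/2},\qquad \gamma:=2d+k-2,
\end{equation}
whenever this quantity diverges. It acts as an effective sample size, and $\rho_{n,k}$ solves $\rho^2N_n(\rho)=1$.

The intuition for $\gamma$ is as follows. Cut $\cV$ into about $n$ tubes of width $n^{-1/k}$ around the flat pieces of $f_0$, and let $\delta=n^{1/k}\sqrt\theta<1$. A simplex within a tube reveals $\theta\psi$ if $f_0$ bends by less than about $\theta$ over it. This happens when two distant vertices are within $\sqrt\theta$ of the same flat piece, which has probability about $\delta^k$, and the other $d-1$ vertices have weights below $\delta^2$, which has probability about $\delta^{2(d-1)}$. We call such simplices \emph{thin}. The main work is to show that all other configurations together contribute no more than these.

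\subsection{Related work}

For $d=1$, optimal tests of convexity are studied in \cite{DS,JN,BHL}. There are no saddles in that case. For $d\ge2$, the closest works are \cite{AJ,SCK}, from which we take the statistic $w_\iota$, the use of its sign, and the calibration at affine functions. Restricting to disjoint tuples is a classical design for incomplete $U$-statistics \cite{Blom}. The projection test of \cite{FS} relies on the smoothness of $f$ under the null, and so lies outside the scope of our lower bounds. We know of no earlier sharp local power result for multivariate concavity at the functions $f_0$ considered here.

Thresholds of a similar kind occur in semiparametric problems. Root-$n$ inference on an average treatment effect needs smoothness at least half the dimension, either conditionally on the design \cite{AK} or when the propensity score is unrestricted \cite{RTLV}. Our critical rank matches this rule, with smoothness two and dimension $k$. Our proof of Theorem \ref{thm:uncond} borrows from \cite{RTLV} the idea of perturbing two nuisance functions with the same random signs, and from \cite{SGWH} the idea of conditioning on a design that splits into small clusters. In \cite{SGWH}, a random design speeds up variance estimation because it contains unusually close pairs. Nearly collinear triples play that role here.

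Lower bounds based on the convex position of a random sample appear in the property testing of convex sets \cite{CFSS}. That meshes of fixed shape do not capture multivariate convexity is known in numerical analysis \cite{CL}. The flat pieces of a function with a constant-rank Hessian were described in \cite{HN}; we prove the quantitative version that we need.

\subsection{Organization of the paper}

Section \ref{sec:geom} counts thin simplices. Section \ref{sec:tests} constructs the tests and establishes their optimality. Section \ref{sec:uncond} treats tests that need not be conditionally valid. The longer proofs are in the Appendix.

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm of a vector and the cardinality of a set, $\bB^j$ for the closed unit ball of $\R^j$, $\|\cdot\|_\infty$ for the supremum norm on $\cV$, and $V_1^n:=(V_1,\dots,V_n)$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on $\cV$, $f_0$, $\psi$, the level $\alpha\in(0,1)$ and the constant $C_0$ below, and on the noise level $\sigma$ where it is declared fixed. They never depend on $n$, $\theta$ or the particular design density. We write $a\asymp b$ if $ca\le b\le Ca$. Results in \cite{SCK} are numbered as in the arXiv version.

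\section{Thin simplices in a random design}\label{sec:geom}

\subsection{Assumptions}

Let $\cP(C_0)$ be the set of densities $p$ on $\cV$ with $C_0^{-1}\le p\le C_0$. We use the following conditions.

\medskip
\noindent(C1). The covariates are i.i.d.\ with a density $p\in\cP(C_0)$.

\medskip
\noindent(C2). The function $f_0$ is concave and $C^3$ on an open convex set containing $\cV$. Its Hessian has rank $k\in[d-1]$ throughout that set.

\medskip
\noindent(C3). The function $\psi$ is $C^2$ on the same set. There are an interior point $x_0$ of $\cV$ and a unit vector $e$ with $\nabla^2f_0(x_0)e=0$ and $e^\top\nabla^2\psi(x_0)e>0$.

\medskip
\noindent(C4). The errors are i.i.d.\ $N(0,\sigma^2)$, with $\sigma\ge0$, and independent of the covariates.

\medskip
The simplest example, with $k=d-1$, is the quadratic pair
\begin{equation}\label{cyl}
\psi(v)=\tfrac12\{e^\top(v-x_0)\}^2,\qquad f_0(v)=\psi(v)-\tfrac12|v-x_0|^2 .
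\end{equation}
Another is the Cobb--Douglas function $f_0(v)=\prod_jv_j^{a_j}$ on the open positive orthant, with $a_j>0$ and $\sum_ja_j=1$, together with $\psi=f_0\log f_0$. Again $k=d-1$, and $f_\theta$ is the first-order expansion of $f_0^{1+\theta}$.

\subsection{The number of violations}

Call an index $i$ \emph{hidden} if there is no affine function $\ell$ with $\ell(V_i)=f_\theta(V_i)$ and $\ell(V_j)\ge f_\theta(V_j)$ for all $j\in[n]$. Let $Z_n(\theta)$ be the number of hidden indices, and recall $N_n$ from \eqref{N}.

\begin{theorem}\label{thm:count}
Assume (C1)--(C3).

(i) Let $B\subset\cV$ be a closed ball with $x_0$ in its interior. There is a constant $c_1\in(0,1)$, which may depend on $B$, such that the following holds for all $n$ and $\tau\in(0,1]$. With probability at least $1-1/\{c_1N_n(\tau)\}$, there are at least $c_1N_n(\tau)$ pairwise disjoint simplicial tuples $\iota$ with covariates in $B$ and
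\[
w_\iota(f_0)\ge-\tau,\qquad w_\iota(\psi)\ge c_1 .
\]

(ii) If $k\ge3$, then $\E Z_n(\theta)\le CN_n(\theta)$ for all $n$ and $\theta\in(0,1]$.
\end{theorem}

\begin{proof}
For (i), we look for one thin simplex in each of about $n$ disjoint strata; see Appendix \ref{app:pack}. For (ii), we tilt the tangent plane at a sample point until it clears the other observations, and bound the probability that no tilt succeeds; see Appendix \ref{app:hidden}.
\end{proof}

\begin{remark}
With $\tau=c_1\theta/2$, each tuple in (i) has $w_\iota(f_\theta)\ge c_1\theta/2$, so its interior point is hidden. The two parts therefore match when $k\ge3$ and $N_n(\theta)\to\infty$. We do not claim (ii) for $k\le2$, where it is not needed for \eqref{rate}.
\end{remark}

The theorem also gives the power of the classical noiseless test, which checks whether the data have a concave interpolant \cite{Afriat}.

\begin{corollary}[Concave interpolation]
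Assume (C1)--(C3) and $k\ge3$. The probability that some concave function agrees with $f_{\theta_n}$ at $V_1,\dots,V_n$ tends to one if $n^{2/k+2/\gamma}\theta_n\to0$, and to zero if $n^{2/k+2/\gamma}\theta_n\to\infty$.
\end{corollary}

\begin{proof}
In the first case $N_n(\theta_n)\to0$, so with probability tending to one no index is hidden. The minimum of the $n$ affine functions is then an interpolant. In the second case $N_n(\theta_n)\to\infty$, and part (i) gives a tuple with $w_\iota(f_{\theta_n})>0$.
\end{proof}

\section{Thin simplex tests: statistical guarantees}\label{sec:tests}

\subsection{Test statistics}

A test is a measurable function $\phi$ of the sample with values in $[0,1]$. We write $\E_f$ for expectation under the regression function $f$.

\begin{definition}
Assume (C1) and (C4). A test $\phi$ has \emph{conditional level} $\alpha$ if there is a function $\bar\alpha$ with $\E\bar\alpha(V_1^n)\le\alpha$ such that
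\[
\E_g[\phi\mid V_1^n=v_1^n]\le\bar\alpha(v_1^n)\quad\text{for all }v_1^n\in\cV^n\text{ and all concave }g .
\]
It is a \emph{simplex test} of level $\alpha$ if $\E_0\phi\le\alpha$ and, for each fixed design, $\phi$ is a non-decreasing function of the variables $w_\iota(Y)$.
\end{definition}

Every simplex test has conditional level $\alpha$: take $\bar\alpha(V_1^n)=\E_0[\phi\mid V_1^n]$, and use $w_\iota(Y)\le w_\iota(\varepsilon)$. The class allows arbitrary windows, nonnegative weights and random sampling plans. It includes the statistics of \cite{AJ,SCK} with a nonnegative kernel, when they are calibrated at an affine function.

Our tests are built from one device. Fix $I\subset[n]$, and let $\cE$ be a family of simplicial tuples from $I$, determined by $V_1^n$ and $(Y_i)_{i\notin I}$. Scan $\cE$ in lexicographic order, keeping each tuple that is disjoint from those already kept, and call the result $\cM$. The \emph{sign test on $\cE$} rejects if
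\[
T:=\big|\{\iota\in\cM: w_\iota(Y)>0\}\big|
\]
exceeds the $(1-\alpha)$-quantile of the Binomial$(|\cM|,1/2)$ distribution. Below, $1\wedge(a/\sigma)$ is read as $1$ when $\sigma=0$.

\begin{lemma}\label{lem:sign}
Condition on $V_1^n$ and $(Y_i)_{i\notin I}$.

(i) If $f$ is concave and, given the design, the errors are independent and symmetric about zero, then the sign test rejects with probability at most $\alpha$.

(ii) Assume (C4). If $\cE$ contains $N$ disjoint tuples and $w_\iota(f)\ge a>0$ for all $\iota\in\cE$, then the sign test accepts with probability at most
\[
\alpha^{-1}\exp\{-N(1\wedge a/\sigma)^2/(32r)\}.
\]
\end{lemma}

\begin{proof}
The variables $w_\iota(\varepsilon)$, $\iota\in\cM$, are independent and symmetric, which gives (i).

For (ii), each of the $N$ tuples meets a member of $\cM$, and each member meets at most $r$ of them. Hence $M:=|\cM|\ge N/r$. Let $S:=M(1\wedge a/\sigma)^2$. Since $w_\iota(\varepsilon)$ has variance at most $2\sigma^2$, we have $\E T\ge M/2+\sqrt{MS}/4$. By Hoeffding's inequality, the critical value is at most $M/2+\sqrt{M\log(1/\alpha)/2}$. If $S\ge32\log(1/\alpha)$, this is at most $\E T-\sqrt{MS}/8$, and the same inequality bounds the acceptance probability by $e^{-S/32}$. Otherwise $\alpha^{-1}e^{-S/32}>1$.
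\end{proof}

\subsection{Optimal power}

The following theorem holds uniformly in the noise level.

\begin{theorem}\label{thm:master}
Assume (C1)--(C4), and let $S_n:=N_n(\theta)(1\wedge\theta/\sigma)^2$. The following hold for all $n$, $\theta\in(0,1]$ and $\sigma\ge0$.

(i) There is a simplex test $\phi$ of level $\alpha$, not depending on $p$ or $\sigma$, with $\E_{f_\theta}\phi\ge1-C/S_n$.

(ii) If $k\ge3$, every test $\phi$ of conditional level $\alpha$ has $\E_{f_\theta}\phi\le\alpha+C\sqrt{S_n}$.
\end{theorem}

\begin{proof}
For (i), use the sign test on $\cE=\{\iota:w_\iota(f_\theta)\ge c_1\theta/2\}$, with $I=[n]$. By Theorem \ref{thm:count}(i) with $\tau=c_1\theta/2$ and Lemma \ref{lem:sign}, it accepts with probability at most $C/N_n(\theta)+\alpha^{-1}e^{-cS_n}\le C/S_n$.

For (ii), fix the design. For each index $i$ that is not hidden, choose an affine function $\ell_i$ as in the definition, and let
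\[
g:=\min\Big\{f_0+\theta\|\psi\|_\infty,\ \min_i\ell_i\Big\}.
\]
Then $g$ is concave and $0\le g(V_j)-f_\theta(V_j)\le2\theta\|\psi\|_\infty$ for every $j$. This difference is zero unless $j$ is hidden. The total variation distance between the conditional laws of the responses under $g$ and under $f_\theta$ is thus at most $\sqrt{Z_n(\theta)}\,\theta\|\psi\|_\infty/\sigma$. It is also at most $\sqrt{Z_n(\theta)}$, since it vanishes when $Z_n(\theta)=0$. Therefore
\[
\E_{f_\theta}[\phi\mid V_1^n]\le\bar\alpha(V_1^n)+C\sqrt{Z_n(\theta)}\,(1\wedge\theta/\sigma).
\]
Take expectations, and apply Jensen's inequality and Theorem \ref{thm:count}(ii).
\end{proof}

\begin{corollary}[Detection threshold]\label{cor:rate}
Assume (C1)--(C4) with fixed $\sigma>0$, and let $\theta=\kappa\rho_{n,k}\le1$. If $\kappa\le1$, every test of conditional level $\alpha$ has power at most $\alpha+C\kappa$ against $f_\theta$. If $\kappa\ge1$, some simplex test of level $\alpha$ has power at least $1-C/\kappa^2$.
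\end{corollary}

\begin{proof}
We have $n^{2/k}\rho_{n,k}\ge1$ for $k\le4$ and $n^{2/k}\rho_{n,k}\le1$ for $k\ge5$. In both cases, substitution gives $\rho_{n,k}^2N_n(\rho_{n,k})=1$. As $N_n$ is non-decreasing, $S_n\le C\kappa^2$ for $\kappa\le1$ and $S_n\ge c\kappa^2$ for $\kappa\ge1$. Theorem \ref{thm:master} now gives everything except the first claim for $k\le2$. For that case, compare $f_\theta$ with the concave function $f_0$. The total variation distance is at most $C\sqrt n\,\theta=C\kappa$.
\end{proof}

In the Cobb--Douglas example, increasing returns to scale are thus detected at the parametric rate by a conditionally valid test of concavity if and only if there are at most five inputs.

Next, let $\cQ(\theta)$ be the set of quadratic polynomials whose Hessian has operator norm at most one and largest eigenvalue at least $\theta$. For a non-concave quadratic, the largest eigenvalue is comparable to the $L_2$ distance from the concave functions (Appendix \ref{app:quad}).

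\begin{corollary}[Quadratic alternatives]\label{cor:quad}
Assume (C1) and (C4) with fixed $\sigma>0$. Let $\theta_n\in(0,1]$, and note that
\[
\rho_{n,d-1}=n^{-1/2}\vee n^{-8/(3d+1)} .
\]
If $\theta_n/\rho_{n,d-1}\to0$, then $\limsup_n\inf_{f\in\cQ(\theta_n)}\E_f\phi_n\le\alpha$ for all tests $\phi_n$ of conditional level $\alpha$. If $\theta_n/\rho_{n,d-1}\to\infty$, then there are such tests with $\inf_{f\in\cQ(\theta_n)}\E_f\phi_n\to1$.
\end{corollary}

\begin{proof}
The first claim is Corollary \ref{cor:rate} for the pair \eqref{cyl}. The second is proved in Appendix \ref{app:quad}.
\end{proof}

\begin{remark}
Every H\"older ball contains the functions $f_\theta$ built from a small multiple of the pair \eqref{cyl}. The $L_2$ separation rate of a simplex test over such a ball is therefore at least of order $\rho_{n,d-1}$. For $d\ge6$ and smoothness $s>8d/(3d-15)$, this is polynomially slower than the rate $n^{-s/(2s+d)}$ conjectured in \cite[Appendix E.4]{SCK}. The conjecture itself, which concerns arbitrary tests of a smooth null, is not affected.
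\end{remark}

\subsubsection{Discussions}

We now compare with the local statistics of \cite{AJ,SCK}. Let $L\ge0$ be a bounded kernel that is supported in $[-1/2,1/2]^d$ and positive on some ball, and let $L_b:=b^{-d}L(\cdot/b)$. Those statistics are averages of
\[
h^{\rm id}_{v,b}:=w_\iota(Y)\,b^{d/2}\prod_{i\in\iota}L_b(v-V_i)
\qquad\text{or}\qquad
h^{\rm sg}_{v,b}:={\rm sign}(w_\iota(Y))\,b^{d/2}\prod_{i\in\iota}L_b(v-V_i),
\]
where both are zero if $\iota$ is not simplicial.

\begin{proposition}\label{prop:blind}
Assume (C1)--(C4) with fixed $\sigma>0$, and fix $L$. There is $\theta_0>0$ such that $\E_{f_\theta}h^{\rm id}_{v,b}\le0$ and $\E_{f_\theta}h^{\rm sg}_{v,b}\le0$ for all $\theta\le\theta_0$, all $b\le1$, and all $v$ with $v+b[-1/2,1/2]^d\subset\cV$.
\end{proposition}

\begin{proof}
See Appendix \ref{app:blind}.
\end{proof}

The size bound $\alpha+Cn^{-1/C}$ in \cite[Corollary 3.4]{SCK} uses concavity only through these inequalities. Whenever the remaining assumptions of that corollary hold, the same bound therefore applies to the \emph{power} of the SILS tests against the fixed alternative $f_{\theta_0}$. Changing the bandwidth does not help. The simplices have to be aligned with the flat directions of $f_0$.

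\subsection{Combining multiple ranks}

The test in Theorem \ref{thm:master}(i) uses $f_\theta$ to select simplices. To remove this dependence, we recognize thin simplices by the near constancy of the gradient on them. Let $\widehat G$ be an estimator of $\nabla f$ computed from the first $\lfloor n/2\rfloor$ observations, and let $I$ index the rest. For a simplicial tuple from $I$, define
\[
\widehat D_\iota:=\sum_{j=1}^{d+1}\lambda_j\big|\widehat G(v_j)-\widehat G(v_0)\big|^2 .
\]
Let $(B_l,\varphi_l)_{l\ge1}$ enumerate all pairs of a closed ball in the interior of $\cV$, with rational centre and radius, and a polynomial with rational coefficients. For $l\in[n]$ and $k'\in[d-1]$, set
\[
\cE_{0,l}:=\{\iota\subset I\text{ simplicial, with covariates in }B_l:\ w_\iota(\varphi_l)\ge1\},\qquad
\cE_{k',l}:=\{\iota\in\cE_{0,l}:\widehat D_\iota\le\rho_{n,k'}\}.
\]
The \emph{thin simplex test} $\phi_n^*$ rejects if, for some $0\le k'<d$ and $l\in[n]$, the sign test on $\cE_{k',l}$ rejects at level $\alpha/(d2^l)$. Its local power requires one more condition.

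\medskip
\noindent(C5). Along the alternatives considered, $\sup_B|\widehat G-\nabla f|=o_P(n^{-1/4})$ for every closed ball $B$ in the interior of $\cV$.

\medskip
Local polynomial estimators of the gradient have uniform error $O_P((\log n/n)^{(s-1)/(2s+d)})$ on such balls, over H\"older classes of order $s$ \cite{Stone}. So (C5) can be met when $f_0$ and $\psi$ have smoothness $s>2+d/2$. The pilot estimator may thus be much less accurate than the size of the perturbation to be detected.

\begin{theorem}\label{thm:adapt}
(i) (Size validity.) Suppose that $f$ is concave and that, given the design, the errors are independent and symmetric about zero. Then $\E_f[\phi_n^*\mid V_1^n]\le\alpha$ for every $n$, every design and every $\widehat G$.

(ii) (Consistency.) Assume (C1) and (C4) with fixed $\sigma>0$. If $f$ is continuous and not concave on $\cV$, then $\E_f\phi_n^*\to1$.

(iii) (Optimal local power.) Assume (C1)--(C5) with fixed $\sigma>0$. For every $\kappa>0$ and $\theta_n=\kappa\rho_{n,k}$,
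\[
\liminf_{n\to\infty}\E_{f_{\theta_n}}\phi_n^*\ge1-Ce^{-c\kappa^2},
\]
where $c$ and $C$ do not depend on $\kappa$.
\end{theorem}

\begin{proof}
Part (i) follows from Lemma \ref{lem:sign}(i) and the union bound. See Appendix \ref{app:adapt} for the rest.
\end{proof}

\begin{remark}
The constants in (iii) depend on $(f_0,\psi)$, partly through the enumeration. Each component test uses the responses of at most $n/r$ tuples, but a direct search for them inspects $O(n^r)$ tuples. We make no claim about computational efficiency or about power at moderate sample sizes.
\end{remark}

\section{Arbitrary tests under an unknown design density}\label{sec:uncond}

We now ask only that the level hold on average over the design, for every density in $\cP(C_0)$. Write $\E_{p,f}$ to show the dependence on the density.

\begin{theorem}\label{thm:uncond}
Assume (C2)--(C4) with fixed $\sigma>0$, and let $C_0$ be large enough in terms of $\cV$, $f_0$ and $\psi$. Suppose that $\E_{p,g}\phi\le\alpha$ for all $p\in\cP(C_0)$ and all concave $g$ with $\|g\|_\infty\le C_0$. Then, for all $\theta\in(0,1]$,
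\[
\inf_{p\in\cP(C_0)}\E_{p,f_\theta}\phi\le\alpha+C\big(n\theta^{1+k/4}+\sqrt n\,\theta^2\big).
\]
\end{theorem}

\begin{proof}
We take a random minimum of shifted tangent planes of $f_0$, and tilt the design density so that a single observation has conditional mean $f_\theta$. See Appendix \ref{app:uncond}.
\end{proof}

\begin{corollary}[Critical rank]
In the setting of Theorem \ref{thm:uncond}, detection of $f_\theta$ at the rate $n^{-1/2}$, uniformly over $\cP(C_0)$, is possible if and only if $k\le4$.
\end{corollary}

\begin{proof}
For $k\le4$, the test in Corollary \ref{cor:rate} does not depend on $p$. For $k\ge5$, Theorem \ref{thm:uncond} rules out detection when $\theta=o(n^{-4/(k+4)}\wedge n^{-1/4})$, and both exponents are smaller than $1/2$.
\end{proof}

The next lemma shows what can be gained from further information.

\begin{lemma}\label{lem:K}
Under (C2) and (C3), there is a bounded function $K$, with compact support in the interior of $\cV$, such that $\int Kg\le0$ for all concave $g$, $\int Kf_0=0$ and $\int K\psi>0$. In particular, the $L_2$ distance from $f_\theta$ to the concave functions has order $\theta$.
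\end{lemma}

\begin{proof}
See Appendix \ref{app:K}.
\end{proof}

\begin{remark}
If $p$ is known, then $n^{-1}\sum_iK(V_i)Y_i/p(V_i)$ has mean at most zero under a bounded concave function, mean at least $c\theta$ under $f_\theta$, and variance $O(1/n)$. The rate $n^{-1/2}$ is then attainable for every $k$.

If instead $\sigma$ is known, then $n^{-1}\sum_i\{Y_i-f_\theta(V_i)\}^2$ has mean $\sigma^2$ under $f_\theta$, mean at least $\sigma^2+c\theta^2$ under a bounded concave function, and variance $O(1/n)$. This gives the rate $n^{-1/4}$, so Theorem \ref{thm:uncond} is sharp for $k\ge12$. In that range, conditional validity costs a further power of $n$. We have not determined the unconditional rate for $5\le k\le11$.
\end{remark}

\appendix

\section{Proofs regarding thin simplices}

\subsection{Supporting calculations}

Let $H:=-\nabla^2f_0$ and $m:=d-k$, and let $P_x$ be the orthogonal projection onto the range of $H(x)$. Since the rank is constant, the nonzero eigenvalues of $H$ are bounded away from zero on compact sets, and $x\mapsto P_x$ is $C^1$. Define
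\[
D(v,x):=f_0(x)+\nabla f_0(x)^\top(v-x)-f_0(v)\ge0 .
\]
Because $w_\iota$ annihilates affine functions, for every $x$ we have
\begin{equation}\label{wD}
-w_\iota(f_0)=\sum_{j=1}^{d+1}\lambda_jD(v_j,x)-D(v_0,x).
\end{equation}

\begin{lemma}\label{lem:D}
Under (C2), uniformly in $x,v\in\cV$,
\[
D(v,x)\asymp|P_x(v-x)|^2\asymp|\nabla f_0(v)-\nabla f_0(x)|^2 .
\]
\end{lemma}

\begin{proof}
Choose $R_1>0$ so that the closed $R_1$-neighbourhood $\cV'$ of $\cV$ lies in the open set of (C2). For $x,v\in\cV'$, let $z:=v-x$ and $F(t):=z^\top H(x+tz)z$ for $t\in[0,1]$.

Fix $t$, put $x':=x+tz$, and write $z=z_0+z_1$ with $z_1:=P_{x'}z$. The nonnegative function $z_0^\top H(\cdot)z_0$ vanishes at $x'$, and hence so does its gradient. That is, $\nabla^3f_0(x')[z_0,z_0,\cdot]=0$. It follows that
\[
|F'(t)|=\big|3\nabla^3f_0(x')[z_0,z_1,z_1]+\nabla^3f_0(x')[z_1,z_1,z_1]\big|\le C|z_1|^2\le CF(t).
\]
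By Gronwall's inequality, $F(t)\asymp F(0)\asymp|P_xz|^2$. As $D(v,x)=\int_0^1(1-t)F(t)\,dt$, the first relation holds on $\cV'$. Moreover, $G:=\nabla f_0(x)-\nabla f_0(v)$ satisfies
\[
|G|\le\int_0^1|H(x+tz)z|\,dt\le C\int_0^1F(t)^{1/2}dt\le C|P_xz| .
\]

For the converse, let $x,v\in\cV$. The convex function $D(\cdot,x)$ has gradient $G$ at $v$. If $|P_xz|\le R_1$, then $v-P_xz\in\cV'$ and $D(v-P_xz,x)=0$, so $D(v,x)\le|G||P_xz|$. If $|P_xz|>R_1$, then $D(x,x)=0$ gives $D(v,x)\le|G||z|\le C|G||P_xz|$. In both cases, $D(v,x)\ge c|P_xz|^2$ yields $|P_xz|\le C|G|$.
\end{proof}

The next estimate produces the exponent $\gamma$. Let $z_j=(t_j,y_j)\in\bB^m\times\bB^k$ for $j\in[q]$. Call $(z_1,\dots,z_q)$ \emph{$\eta$-bad} if there are $\lambda_1,\dots,\lambda_q\ge0$ with
\begin{equation}\label{bad}
\sum_j\lambda_j|y_j|^2+\frac14\Big|\sum_j\lambda_jz_j\Big|<\eta^2\sum_j\lambda_j|t_j|^2 .
\end{equation}

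\begin{lemma}[Small-ball bound]\label{lem:bad}
Let $k\ge3$, $q\in[d]$ and $0<\eta\le1/4$. The set of $\eta$-bad tuples in $(\bB^m\times\bB^k)^q$ has Lebesgue measure at most $C\eta^\gamma$, where $C$ depends only on $d$.
\end{lemma}

\begin{proof}
At the cost of a factor $q!$, and by homogeneity, we may assume $1=\lambda_1\ge\lambda_2\ge\cdots$. Set $\lambda_2:=0$ if $q=1$. Let $W:=\sum_j\lambda_j|t_j|^2$, which is positive by \eqref{bad}. We have $W\le|t_1|+q\lambda_2$, while \eqref{bad} gives $|t_1|\le q\lambda_2+4\eta^2W$. Hence $W\le4q\lambda_2$. In particular, $\lambda_2>0$ and $q\ge2$.

Inserting this bound in \eqref{bad}, we obtain
\[
|y_2|^2\le4q\eta^2,\qquad \lambda_j|y_j|^2\le4q\eta^2\ \ (j\ge3),\qquad \Big|z_1+\sum_{j\ge2}\lambda_jz_j\Big|\le16q\eta^2 .
\]
Round each $\lambda_j$, $j\ge2$, down to a multiple of $\eta^2$. Given $z_2,\dots,z_q$, there are at most $C\eta^{-2}\prod_{j\ge3}|y_j|^{-2}$ possible rounded vectors. Each of them confines $z_1$ to a ball of radius $C\eta^2$ in $\R^d$. Integrating first over $z_1$, we bound the measure by
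\[
C\eta^{2d-2}\cdot\eta^k\cdot\Big(\int_{\bB^k}|y|^{-2}dy\Big)^{q-2}.
\]
The integral is finite because $k\ge3$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:count}(i)}\label{app:pack}

Let $R:=n^{-1/k}$. We may assume that $n$ is large: since $N_n\le n$, the claim is void for bounded $n$ once $c_1$ is small. By continuity, there are constants $\beta\in(0,1/2)$ and $R_0>0$ such that $x_0+3R_0\bB^d\subset B$ and, for all $x\in x_0+3R_0\bB^d$,
\begin{equation}\label{local}
|P_xe|\le\beta/3,\qquad
u^\top\nabla^2\psi(x)u\ge c\ \text{ if }|u-e|\le\beta,\qquad
u^\top H(x)u\ge c|u|^2\ \text{ if }P_{x_0}u=u .
\end{equation}
Take $n$ so large that $R\le R_0$. Define the linear map and the ellipsoid
\[
A_x:=R_0({\rm Id}-P_x)+RP_x,\qquad E(x):=x+A_x\bB^d .
\]
Then $\det A_x=R_0^m/n$. By Lemma \ref{lem:D}, there is $C_1$ such that $|\nabla f_0(v)-\nabla f_0(x)|\le C_1R$ whenever $|x-x_0|\le2R_0$ and $v\in E(x)$.

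\step{Step 1: strata.}
In the $k$-dimensional ball $x_0+R_0P_{x_0}\bB^d$, choose points $x_1,\dots,x_M$ at mutual distance at least $C_2R$, with $M\ge cR^{-k}=cn$. For a large constant $C_2$, the last inequality in \eqref{local} gives $|\nabla f_0(x_l)-\nabla f_0(x_{l'})|>4C_1R$ for $l\ne l'$. The strata
\[
\cV_l:=\{v\in B:|\nabla f_0(v)-\nabla f_0(x_l)|\le2C_1R\},\qquad l\in[M],
\]
are therefore disjoint. At least half of them have probability at most $2/M$, and we retain only those.

\step{Step 2: thin simplices in a stratum.}
Let $\delta:=\delta_1(1\wedge\sqrt\tau/R)$, where $\delta_1\le\beta/6$ is a small constant with $d\delta_1^2<1/2$. Call a simplicial tuple $(v_0,\dots,v_{d+1})$ \emph{good for $l$} if
\begin{enumerate}
\item[(a)] $v_1\in E(x_l)$, and $v_j=v_1+A_{v_1}z_j$ with $z_j\in\bB^d$ for $2\le j\le d+1$;
\item[(b)] $|({\rm Id}-P_{v_1})(z_2-e/2)|\le\beta/6$ and $|P_{v_1}z_2|\le\delta$;
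\item[(c)] the weights satisfy $\lambda_2\in[1/3,1/2]$ and $\lambda_j\le\delta^2$ for $j\ge3$.
\end{enumerate}
All points of a good tuple lie in $E(v_1)\subset\cV_l\cap(x_0+3R_0\bB^d)$. By \eqref{wD} with $x=v_1$ and Lemma \ref{lem:D},
\[
-w_\iota(f_0)\le CR^2\sum_{j\ge2}\lambda_j|P_{v_1}z_j|^2\le CR^2\delta^2\le\tau,
\]
provided that $\delta_1$ is small.

Next, $u:=2(v_2-v_1)/R_0$ satisfies $|u-e|\le\beta/3+|P_{v_1}e|+2\delta\le\beta$. So \eqref{local} gives
\[
(1-\lambda_2)\psi(v_1)+\lambda_2\psi(v_2)-\psi\big((1-\lambda_2)v_1+\lambda_2v_2\big)\ge c,
\]
with $c$ independent of $\delta_1$. The left side differs from $w_\iota(\psi)$ by at most $C\delta^2$, because $\psi$ is Lipschitz on $B$. Hence $w_\iota(\psi)\ge c/2$ for small $\delta_1$.

\step{Step 3: the measure of good tuples.}
The vectors $z_2$ that satisfy (b) have $1/3\le|z_2|\le1$, and they fill a set of volume $c\delta^k$. For each of them, rotation invariance gives
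\[
\int_{(\bB^d)^{d-1}}|\det(z_2,\dots,z_{d+1})|\,dz_3\cdots dz_{d+1}=c|z_2| .
\]
Given $v_1,\dots,v_{d+1}$, the points $v_0=v_1+A_{v_1}\sum_{j\ge2}\lambda_jz_j$ allowed by (c) fill a set of volume
\[
\tfrac16\,\delta^{2(d-1)}\,|\det(z_2,\dots,z_{d+1})|\,\det A_{v_1}.
\]
Also, $E(x_l)$ has volume $c/n$, and $dv_j=\det A_{v_1}\,dz_j$ for $j\ge2$. The good tuples for $l$ therefore have Lebesgue measure at least $cn^{-r}\delta^{k+2(d-1)}=cn^{-r}\delta^\gamma$.

\step{Step 4: Poissonization.}
Extend the covariates to an infinite i.i.d.\ sequence, and let $n'$ be an independent Poisson$(n/2)$ variable. Then $\{V_1,\dots,V_{n'}\}$ is a Poisson process with intensity $np/2$. Each retained stratum has expected count at most $n/M\le C$. The probability that it contains exactly $r$ points, and that they form a good tuple in some order, is at least
\[
\frac{e^{-C}}{r!}\Big(\frac n{2C_0}\Big)^r cn^{-r}\delta^\gamma\ge c\delta^\gamma .
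\]
These events are independent across strata. The number that occur has mean $\mu\ge cn\delta^\gamma\ge cN_n(\tau)$ and variance at most $\mu$. By Chebyshev's inequality, it is at least $\mu/2$ except with probability $4/\mu$. Finally, $\Pro(n'>n)\le2/n\le2/N_n(\tau)$, and on $\{n'\le n\}$ the Poisson process is part of the sample. \qed

\subsection{Proof of Theorem \ref{thm:count}(ii)}\label{app:hidden}

Again let $R:=n^{-1/k}$. Since $Z_n\le n$, we may assume that $\theta/R^2$, and hence $\theta$, is below a small constant. Condition on $V_n=x$. It suffices to show that the index $n$ is hidden with probability at most $C(\theta/R^2)^{\gamma/2}$, uniformly in $x$.

\step{Step 1: rescaling.}
Identify the kernel and the range of $P_x$ with $\R^m$ and $\R^k$. For $j<n$, put
\[
t_j:=\frac{({\rm Id}-P_x)(V_j-x)}{{\rm diam}(\cV)}\in\bB^m,\qquad u_j:=\frac{P_x(V_j-x)}{R}\in\R^k .
\]
The pairs $(t_j,u_j)$ are i.i.d.\ with density at most $CR^k=C/n$. By Lemma \ref{lem:D} and Taylor's theorem for $\psi$,
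\begin{equation}\label{gap}
f_\theta(x)+\nabla f_\theta(x)^\top(V_j-x)-f_\theta(V_j)\ge cR^2\big(|u_j|^2-\delta^2|t_j|^2\big),\qquad \delta^2:=C_3\theta/R^2,
\end{equation}
for a constant $C_3$. Here the term of order $\theta R^2|u_j|^2$ has been absorbed, as $\theta$ is small. We may assume $\delta\le1/4$.

\step{Step 2: the nearest points.}
Let $\nu(s):=|\{j<n:|u_j|\le s\}|$. Let $s_*$ be the largest $s\in\{1,1/2,1/4,\dots\}$ with $\nu(s)\le d$, which exists almost surely. If $s_*<1$, then $\nu(2s_*)\ge d+1$. Consequently
\begin{equation}\label{crowd}
\Pro(s_*<4\delta)\le\Pro\{\nu(8\delta)\ge d+1\}\le C\delta^{k(d+1)}\le C\delta^\gamma,
\end{equation}
because $k(d+1)-\gamma=(k-2)d+2>0$.

\step{Step 3: tilting the tangent plane.}
Suppose that $s_*=s\ge4\delta$ and that $n$ is hidden. Put
\[
\eta:=\delta/s\le1/4,\qquad y_j:=u_j/s,\qquad z_j:=(t_j,y_j),\qquad J:=\{j<n:|y_j|\le1\}.
\]
For $\xi\in\R^d$, let $F_j(\xi):=|y_j|^2-\eta^2|t_j|^2+\xi^\top z_j$. Note that $\xi^\top z_j$ is a linear function of $V_j-x$. If some $\xi$ had $F_j(\xi)\ge0$ for all $j<n$, then by \eqref{gap} we could add a linear function to the tangent plane of $f_\theta$ at $x$ and obtain an affine majorant of the data that touches at $x$. As $n$ is hidden, there is no such $\xi$.

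If $|\xi|\le1/4$ and $j\notin J$, then
\[
F_j(\xi)\ge|y_j|^2-\tfrac1{16}-\tfrac14(1+|y_j|)>0 .
\]
So $J$ is nonempty and $\max_{|\xi|\le1/4}\min_{j\in J}F_j(\xi)<0$. By the minimax theorem, some probability vector $\lambda$ on $J$ has $\max_{|\xi|\le1/4}\sum_j\lambda_jF_j(\xi)<0$. This is exactly \eqref{bad}. Thus $(z_j)_{j\in J}$ is $\eta$-bad, and $q:=|J|\in[d]$.

\step{Step 4: summing over scales.}
Fix a dyadic $s\in[4\delta,1]$. The rescaled points $z_j$ have density at most $Cs^k/n$. On the event of Step 3, some $q\in[d]$ of them form an $\eta$-bad tuple. If $s<1$, there are also $d+1-q$ further indices with $|u_j|\le2s$. By the union bound and Lemma \ref{lem:bad},
\[
\Pro(s_*=s,\ n\text{ is hidden})\le C\sum_{q=1}^ds^{kq}\,\eta^\gamma\,s^{k(d+1-q)}\le C\delta^\gamma s^{k(d+1)-\gamma}.
\]
The bound also holds for $s=1$, where no further indices are needed. The exponent of $s$ is positive, so the sum over dyadic $s$ is at most $C\delta^\gamma$. Together with \eqref{crowd}, this proves the claim. \qed

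\section{Proofs regarding thin simplex tests}

\subsection{Proof of Corollary \ref{cor:quad}}\label{app:quad}

We first check the statement about distances. Let $f$ be a quadratic whose Hessian has largest eigenvalue $\lambda>0$, with unit eigenvector $e$. Since $f-\lambda|\cdot|^2/2$ is concave, the distance is at most $C\lambda$. Conversely, fix a smooth $\chi\ge0$ with integral one and compact support in the interior of $\cV$. Then $\int g\,\partial_e^2\chi\le0$ for concave $g$, while $\int f\,\partial_e^2\chi=\lambda$. So the distance is at least $c\lambda$.

Now suppose that $\theta_n/\rho_{n,d-1}\to\infty$. Fix a ball $B\subset\cV$ with centre $x_0$. For $f\in\cQ(\theta_n)$, let $(f_0,\psi)$ be the pair \eqref{cyl} built from the top eigenvector $e$. Then $f-f_0-\theta_n\psi$ is convex, so
\[
w_\iota(f)\ge w_\iota(f_0)+\theta_nw_\iota(\psi).
\]
The pairs for different $e$ are rotations of one another about $x_0$, and the proof in Appendix \ref{app:pack} takes place inside $B$. Hence $c_1$ does not depend on $e$. With probability tending to one uniformly in $f$, the second half of the sample therefore contains $cN_n(\theta_n)$ disjoint tuples with $w_\iota(f)\ge4a$, where $a:=c_1\theta_n/8$.

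Let $\hat f$ be the least squares quadratic fitted to the first half. The law of $\hat f-f$ does not depend on $f$, and $\|\hat f-f\|_\infty=O_P(n^{-1/2})=o_P(a)$. Use the sign test on the tuples from the second half with $w_\iota(\hat f)\ge2a$. When $\|\hat f-f\|_\infty\le a/2$, this family contains the tuples above, and all its members have $w_\iota(f)\ge a$. Since $\theta_n^2N_n(\theta_n)\to\infty$, Lemma \ref{lem:sign} completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:blind}}\label{app:blind}

Write the covariates of a tuple as $v-bu_j$. Whether the tuple is simplicial, and its weights, depend only on $u=(u_0,\dots,u_{d+1})$. Each of the two expectations equals
\[
b^{d/2}\int_{u\text{ simplicial}}\Gamma(u)\prod_jL(u_j)\,p(v-bu_j)\,du .
\]
For the identity kernel, $\Gamma=w_\iota(f_\theta)$. For the sign kernel, $\Gamma=2\Phi(w_\iota(f_\theta)/\sigma_u)-1$, where $\Phi$ is the standard normal distribution function and $\sigma_u\in[\sigma,\sqrt2\sigma]$.

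Label the interior point as $u_0$, and let $\mu(u)>0$ be the smallest eigenvalue of $\sum_j\lambda_j(u_j-u_0)(u_j-u_0)^\top$. Since $k\ge1$, Lemma \ref{lem:D} and \eqref{wD} with $x=v-bu_0$ give
\[
-Cb^2\le w_\iota(f_0)\le-cb^2\mu(u).
\]
Also, $|w_\iota(\psi)|\le Cb^2$. The function $2\Phi-1$ vanishes at zero, and its derivative is bounded above and below on bounded sets. In both cases, therefore, $\Gamma(u)\le b^2\{C\theta-c\mu(u)\}$. By (C1), the expectation is at most
\[
b^{2+d/2}\Big(C\theta-c\int_{u\text{ simplicial}}\mu(u)\prod_jL(u_j)\,du\Big).
\]
The integral is positive and does not depend on $v$ or $b$. \qed

\subsection{Proof of Theorem \ref{thm:adapt}}\label{app:adapt}

We begin with an observation used in both parts. Let $B$ be one of the rational balls, let $g$ be continuous on $B$, and let $c_1>0$. Choose a polynomial $\varphi$ with rational coefficients and $|\varphi-2g/c_1|\le1/4$ on $B$. For simplicial tuples in $B$,
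\begin{equation}\label{dict}
w_\iota(g)\ge c_1\ \Longrightarrow\ w_\iota(\varphi)\ge1\ \Longrightarrow\ w_\iota(g)\ge c_1/4 .
\end{equation}
The index $l$ of the pair $(B,\varphi)$ does not depend on $n$.

\step{Part (ii).}
A continuous function that is locally concave in the interior of $\cV$ is concave on $\cV$. So $f$ violates concavity at three collinear points inside some rational ball $B$. Add $d-1$ further vertices with small weights. By continuity, we obtain $c_1>0$ and a nonempty open set of simplicial tuples in $B$ with $w_\iota(f)\ge c_1$.

Cut $I$ into consecutive blocks of length $r$. By the law of large numbers, with probability tending to one, a positive fraction of the blocks fall in this open set. Apply \eqref{dict} with $g=f$, and then Lemma \ref{lem:sign}(ii) to $\cE_{0,l}$.

\step{Part (iii).}
Write $\rho:=\rho_{n,k}$. Choose a rational ball $B$ with $x_0$ in its interior. Take $c_1$ from Theorem \ref{thm:count}(i), and $l$ from \eqref{dict} with $g=\psi$. Since $n^{-1/2}\le\rho\to0$, condition (C5) gives
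\[
\zeta:=\sup_B|\widehat G-\nabla f_0|^2=o_P(n^{-1/2})+O(\kappa^2\rho^2)=o_P(\rho).
\]
By Lemma \ref{lem:D} and \eqref{wD} with $x=v_0$, there is $C_4\ge1$ such that all simplicial tuples in $B$ satisfy
\[
\widehat D_\iota\le C_4\big(|w_\iota(f_0)|+\zeta\big),\qquad |w_\iota(f_0)|\le C_4\big(\widehat D_\iota+\zeta\big).
\]
Let $\tau:=\rho/(2C_4)$. With probability tending to one, $\zeta\le\tau$ and the event of Theorem \ref{thm:count}(i) holds for the second half of the sample. On this event, the first inequality and \eqref{dict} show that $\cE_{k,l}$ contains $c_1N_{|I|}(\tau)\ge c\rho^{-2}$ disjoint tuples. The second inequality and \eqref{dict} show that every $\iota\in\cE_{k,l}$ has
\[
w_\iota(f_{\theta_n})\ge(c_1\kappa/4-2C_4)\rho\ge c_1\kappa\rho/8,
\]
provided that $\kappa\ge16C_4/c_1$. By Lemma \ref{lem:sign}(ii), for large $n$ the sign test on $\cE_{k,l}$ then accepts with probability at most $d2^l\alpha^{-1}e^{-c\kappa^2}$. Smaller values of $\kappa$ are covered by enlarging $C$. \qed

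\section{Proofs regarding arbitrary tests}

\subsection{Proof of Theorem \ref{thm:uncond}}\label{app:uncond}

Let $a:=\theta(1+\|\psi\|_\infty)$, so that $\|f_\theta-f_0\|_\infty\le a$. Write $\varrho(v,x):=|\nabla f_0(v)-\nabla f_0(x)|$. By Lemma \ref{lem:D}, $C_1^{-1}\varrho^2\le D\le C_1\varrho^2$ for some $C_1$. No constant in this proof depends on $C_0$.

\step{Step 1: a random concave function.}
Choose a maximal set $x_1,\dots,x_M\in\cV$ with $\varrho(x_j,x_{j'})>\sqrt a$ for $j\ne j'$. Let $C_2:=C_1+2$. For $\omega\in\{-1,1\}^M$, define
\[
g_\omega(v):=f_0(v)+\min_{j\in[M]}\{D(v,x_j)+C_2a\omega_j\}.
\]
Each $f_0+D(\cdot,x_j)$ is affine, so $g_\omega$ is concave. By maximality, every $v$ has some $j$ with $D(v,x_j)\le C_1a$. The minimum therefore lies in $[-C_2a,(C_1+C_2)a]$, and it is attained in
\[
\cJ(v):=\{j:D(v,x_j)\le(C_1+2C_2)a\}.
\]
The vectors $\nabla f_0(x_j)$, $j\in\cJ(v)$, are $\sqrt a$-separated and lie in a ball of radius $C\sqrt a$. Hence $|\cJ(v)|\le C_3$ for a constant $C_3$.

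Put $\Delta_\omega:=g_\omega-f_\theta$, so that $|\Delta_\omega|\le Ca$. If $\omega_j=1$ for all $j\in\cJ(v)$, the minimum is at least $2a$, and $\Delta_\omega(v)\ge a$. If $\omega_j=-1$ for all $j\in\cJ(v)$, the minimum is at most $-2a$, and $\Delta_\omega(v)\le-a$.

\step{Step 2: a matching design density.}
Let $\bar\E$ denote the uniform average over $\omega$, and set $m_\pm(v):=a^{-1}\bar\E\max\{\pm\Delta_\omega(v),0\}$. By Step 1, $2^{-C_3}\le m_\pm\le C$. Define
\[
q_\omega(v):=
\begin{cases}
1/m_+(v),&\Delta_\omega(v)>0,\\
1/m_-(v),&\Delta_\omega(v)\le0,
\end{cases}
\qquad\qquad p_\omega:=\frac{q_\omega}{\int_\cV q_\omega}.
\]
Both $q_\omega(v)$ and $\Delta_\omega(v)$ depend on $\omega$ only through $(\omega_j)_{j\in\cJ(v)}$, and
\begin{equation}\label{centre}
\bar\E[q_\omega(v)\Delta_\omega(v)]=a-a=0\qquad\text{for all }v\in\cV .
\end{equation}
If $C_0$ is large enough, then $p_\omega\in\cP(C_0)$ and $\|g_\omega\|_\infty\le C_0$ for all $\omega$ and $\theta$.

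\step{Step 3: two mixtures.}
Draw $\omega$ with probability proportional to $(\int_\cV q_\omega)^n$, and then draw the covariates i.i.d.\ from $p_\omega$. Let $Q_0$ be the law of the sample when the regression function is $g_\omega$, and $Q_1$ its law when the regression function is $f_\theta$. The covariates have the same law under both.

Our prior cancels the normalizing constants, so the posterior of $\omega$ given $V_1^n$ is proportional to $\prod_iq_\omega(V_i)$. Join $i$ and $i'$ by an edge if $\cJ(V_i)\cap\cJ(V_{i'})\ne\emptyset$. Distinct components of this graph involve disjoint coordinates of $\omega$, which are independent under the posterior. Given $V_1^n$, the law of $(Y_i-f_\theta(V_i))_{i\in[n]}$ under $Q_0$ is therefore a product, over components, of Gaussian location mixtures. Under $Q_1$ it is $N(0,\sigma^2{\rm Id})$.

\step{Step 4: the divergence.}
By convexity, a component of size $j\ge2$ contributes at most $Cja^2$ to the conditional Kullback--Leibler divergence of $Q_0$ from $Q_1$. For an isolated index $i$, the shift $U:=\Delta_\omega(V_i)$ has posterior mean zero, by \eqref{centre}. Let $U'$ be an independent copy of $U$. The contribution of $i$ is at most the $\chi^2$-divergence
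\[
\E\exp(UU'/\sigma^2)-1\le Ca^4,
\]
where we used $\E[UU']=0$ and $|UU'|\le Ca^2$.

If $i$ and $i'$ are joined, then $\varrho(V_i,V_{i'})\le C\sqrt a$, and so $|P_{V_i}(V_{i'}-V_i)|\le C\sqrt a$ by Lemma \ref{lem:D}. Given $\omega$ and $V_i$, this has probability at most $Ca^{k/2}$. The expected number of non-isolated indices is thus at most $Cn^2a^{k/2}$, and
\[
{\rm KL}(Q_0\,\|\,Q_1)\le C\big(n^2a^{2+k/2}+na^4\big).
\]
Finally, $\int\phi\,dQ_0\le\alpha$ and $\inf_p\E_{p,f_\theta}\phi\le\int\phi\,dQ_1$. Pinsker's inequality completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:K}}\label{app:K}

The vector field $e(x):=({\rm Id}-P_x)e$ is $C^1$, and $e(x_0)=e$. Take a small ball $B$ around $x_0$ and a small $t>0$. The maps $x\mapsto x\pm te(x)$ are then injective on $B$, have Jacobians at least $1/2$, and take values in a compact subset of the interior of $\cV$. By a change of variables, there is a bounded $K$ such that, for all continuous $g$,
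\[
\int Kg=\int_B\big\{g(x+te(x))+g(x-te(x))-2g(x)\big\}\,dx .
\]
The integrand is nonpositive for concave $g$. It vanishes for $g=f_0$, because $D(x\pm te(x),x)=0$ by Lemma \ref{lem:D}. By (C3), it is positive for $g=\psi$ when $B$ and $t$ are small enough.

For concave $g$, we conclude that $c\theta\le\int K(f_\theta-g)\le C\|f_\theta-g\|_{L_2}$. The matching upper bound is obtained with $g=f_0$. \qed

\end{document}
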